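# How Delay-Optimal Power Depends on the Data Backlog in an Energy Harvesting Link with Finite Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a larger data backlog calls for more transmit power in an energy harvesting link, and how much delay is saved by observing the backlog. The link has i.i.d. Rayleigh fading, an infinite data buffer, i.i.d. data arrivals with a finite fourth moment, and a battery of fixed size. Energy arrivals are i.i.d., vanish with positive probability, and fill the battery with positive probability, as Poisson arrivals do. We derive the $1/q$ term of the delay-optimal water level at large backlog $q$. At each positive battery level, the corresponding term of the mean power changes sign at an explicit, strictly positive *critical arrival rate*. At stable loads below that rate, a large backlog is served with *less* power as it grows. We then show that, at distance $\epsilon$ from the stability limit, the minimum mean backlog is $\sigma^2/(2\epsilon)-(\kappa/\sigma^2)\log(1/\epsilon)+O(1)$, with explicit constants and $\kappa>0$. The logarithmic term is the value of the queue state information, because it disappears when the power is a fixed function of the channel and the battery. One policy, which does not use the data statistics, is within an additive constant of the minimum mean backlog at every stable load.

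## I. Introduction

An energy harvesting transmitter can adapt its power to the channel state information (CSI), the energy queue state information (EQSI) and the data queue state information (DQSI). Policies that maximize throughput, stabilize the data queue or optimize a utility are studied in [2]–[5]. For the average delay, Zhang and Lau [1] formulate a Markov decision process with a finite battery and approximate its priority function through a fluid model. They obtain a multi-level water-filling policy, and attribute its gain to the dependence of the water level on the DQSI and the EQSI. In two of their regimes the approximate water level first rises with the backlog, and transmission then stops unless the battery exceeds a threshold. This leaves two questions about the exact problem. In which direction does the backlog move the optimal water level? How much is that dependence worth?

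In the classical service rate control models, the optimal rate increases with the backlog [7], [8]. With grid power, using the DQSI also changes the order of the delay near the stability limit [6]. The closest work for harvested energy is by Sayedana and Mahajan [9], who give numerical examples of non-monotone optimal policies. Their model is discounted, with integer actions and a buffer of five packets, and in their examples the decrease in the queue direction occurs when the buffer is full. Offline delay minimization is treated in [10]. We know of no result that determines the direction of the dependence for the stochastic problem with an infinite buffer, or that quantifies the value of the DQSI at a fixed battery size. There are two technical obstacles.

- **The effect lies below the fluid scale.** The backlog enters the water level only at order $1/q$. At this order the randomness of harvest and fading matters as much as the drift, and one needs the derivatives of a priority function that need not be smooth.
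- **The gain lies below the diffusion scale.** Policies with and without the DQSI have the same heavy-traffic limit. Separating them requires upper and lower bounds that agree within an additive constant.

In this paper, under the assumptions of Section II, we express both answers through the *backlogged system*, whose only state is the battery. Theorem 2 gives the $1/q$ correction of the optimal water level and the critical arrival rate. It shows that non-monotonicity occurs at light load for every battery size and every harvest law in our class, without buffer overflow or integer effects. Theorem 3 gives the minimum mean backlog within an additive constant, for every range over which the backlog is observed.

The proof of Theorem 3 builds on the drift method [11], [12] and on the use of Poisson equations for modulated queues, as in [13]. Policies with logarithmic optimality gaps are known for other queueing control problems [14], [15]. Here the logarithm is a term of the optimal cost itself, and we identify its coefficient.

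## II. System Model

We use the model of [1] with unit slot length and with energy blocks of one slot. The three input sequences below are mutually independent.

### A. Physical Layer Model

With channel power gain $h$ and power $p$, the link carries $R(h,p)=\log(1+hp)$ nats in a slot. We write $R'(h,p)=h/(1+hp)$ for the derivative in $p$.

**Assumption 1 (Channel).** The gains $h_n$ are i.i.d. exponential with mean one.

### B. Data Source and Energy Source Models

**Assumption 2 (Data Source).** The data arrivals $A_n\ge0$ are i.i.d., with mean $\lambda>0$ and $\mathbb EA^4\le M<\infty$.

**Assumption 3 (Energy Source).** The battery has size $B\in(0,\infty)$. The energy arrivals $\alpha_n\ge0$ are i.i.d., with $\Pr[\alpha=0]>0$ and $\theta:=\Pr[\alpha\ge B]>0$.

Poisson and compound Poisson arrivals satisfy Assumption 3 for every $B$. So does the Bernoulli recharge model of [3].

### C. Queue Dynamics

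In slot $n$ the transmitter sees the backlog $Q_n$, the battery level $E_n$ and the gain $h_n$, and chooses $p_n\in[0,E_n]$. The residual backlog $X_n$ and the residual energy $Y_n$ determine the next state:

$$
\begin{aligned}
X_n&=(Q_n-R(h_n,p_n))^+, & Q_{n+1}&=X_n+A_n,\\
Y_n&=E_n-p_n, & E_{n+1}&=(Y_n+\alpha_n)\wedge B .
\end{aligned}\tag{1}
$$

The initial backlog and battery level are fixed.

## III. Delay-Optimal Problem Formulation

### A. Power Control Policies

**Definition 1 (Admissible Policy).** A policy $\Omega$ chooses $p_n$ from the history up to slot $n$. It is *admissible* if $\sup_n\mathbb EQ_n^2<\infty$.

**Definition 2 (Observation Range).** For $0\le q_0<\infty$, the class $\Pi(q_0)$ consists of the admissible policies for which there is a function $\hat p$ with $p_n=\hat p(h_n,E_n)$ whenever $Q_n\ge q_0$. The class $\Pi(\infty)$ consists of all admissible policies.

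Thus $\Pi(0)$ uses only the current CSI and EQSI.

### B. Problem Formulation

The average delay of a policy is $\overline Q(\Omega)/\lambda$, where

$$
\overline Q(\Omega)=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb EQ_n .\tag{2}
$$

**Problem 1.** Find $\overline Q^*(q_0)=\inf_{\Omega\in\Pi(q_0)}\overline Q(\Omega)$, and describe the optimal policy for $q_0=\infty$.

### C. Optimality Conditions

If data are always available, the maximum throughput $C$ and the value $U$ of residual energy solve

$$
U(y)+C=\mathbb E\,m\big(h,(y+\alpha)\wedge B\big),\qquad m(h,e)=\max_{0\le y\le e}\{R(h,e-y)+U(y)\}.\tag{3}
$$

**Lemma 1 (Backlogged System).** Equation (3) has a unique solution with $U$ continuous and $U(0)=0$. The function $U$ is concave, and its right derivative $\pi$ satisfies $0<\pi_0\le\pi\le(1-\theta)/\theta$ on $[0,B)$ for some $\pi_0$. The maximizer $y^\circ(h,e)$ is unique and continuous, and it is nondecreasing and 1-Lipschitz in $e$. For some $c>0$ and all $h$ and $y\le e$,

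$$
d(y;h,e):=m(h,e)-R(h,e-y)-U(y)\ge c\,(y-y^\circ(h,e))^2 .\tag{4}
$$

*Proof:* See Appendix A. ∎

Let $\Omega^\circ$ be the throughput-optimal policy $p^\circ=e-y^\circ$. From now on, $\epsilon:=C-\lambda>0$. In terms of the residual state, the optimality equation for the delay is

$$
\begin{aligned}
W(x,y)+\rho&=x+\mathbb E\,V\big(h,x+A,(y+\alpha)\wedge B\big),\\
V(h,q,e)&=\min_{0\le p\le e}W\big((q-R(h,p))^+,e-p\big).
\end{aligned}\tag{5}
$$

A *priority function* is a continuous convex solution $W\ge0$ of (5) that is nondecreasing in $x$, nonincreasing in $y$, and $O(1+x^2)$.

**Theorem 1 (Optimal Policy).** A priority function exists. For any priority function, the policy $\Omega^*$ that uses the smallest minimizer $p^*(h,q,e)$ in (5) is admissible and optimal.

*Proof:* See Appendix B. ∎

The *price of energy*, in nats per unit of energy, is

$$
\pi^*(x,y)=-\partial_y^+W(x,y)\big/\partial_x^+W(x,y).\tag{6}
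$$

Where $W$ is differentiable and no constraint is active, $p^*=1/\pi^*-1/h$, with $\pi^*$ evaluated at the residual state. So $1/\pi^*$ is the water level. Likewise, $1/\pi$ is the water level of $\Omega^\circ$.

## IV. Sensitivity Functions and the Workload Process

### A. Sensitivity Functions of the Backlogged System

For $s,p\ge0$, define

$$
F(s,p)=\Pr[R'(h,p)<s]=\begin{cases}1-\exp\!\big(-\frac{s}{1-sp}\big),&sp<1,\\ 1,&sp\ge1.\end{cases}\tag{7}
$$

This function is smooth. Its partial derivatives $F_s$ and $F_p=s^2F_s$ are nonnegative, and $F_s>0$ when $sp<1$. For bounded $\phi$ on $[0,B)$, put

$$
\begin{aligned}
\mathcal S\phi(e)&=F(\pi(e),0)\phi(e)+\int_0^eF_p(\pi(y),e-y)\phi(y)\,\mathrm dy,\\
\mathcal K\phi(y)&=\mathbb E[\mathcal S\phi(y+\alpha);\,y+\alpha<B].
\end{aligned}\tag{8}
$$

Let $m'$ be the right derivative of $m$ in $e$. The one-slot gain

$$\Delta(y)=m(h,(y+\alpha)\wedge B)-U(y)$$

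is nonnegative and has mean $C$. Let $v(y)$ be its variance, and set

$$
\beta(y)=\mathbb E[\Delta(y)\,m'(h,y+\alpha);\,y+\alpha<B].
$$

The *sensitivity functions* are

$$
a=\sum_{n\ge0}\mathcal K^n\pi,\qquad b=\sum_{n\ge0}\mathcal K^n\beta,\qquad g=b-Ca,\qquad \psi(y)=\int_0^yg .\tag{9}
$$

They depend only on $B$ and the law of $\alpha$.

Let $P$ be the transition kernel of $Y_n$ under $\Omega^\circ$. After a recharge the next state does not depend on the present one, so $P$ has a unique invariant law $\nu$. Define

$$
\begin{aligned}
k(e)&=\int_0^eF_s(\pi(y),e-y)\,g(y)^2\,\mathrm dy, & \bar k(y)&=\mathbb E\,k((y+\alpha)\wedge B),\\
\sigma^2&=\operatorname{Var}A+\nu(v), & \kappa&=\nu(\bar k).
\end{aligned}\tag{10}
$$

**Lemma 2 (Properties of the Sensitivity Functions).** The operator $\mathcal K$ is positive and has supremum norm at most $1-\theta$. The functions $a$ and $b$ are right-continuous and of bounded variation, with $a>0$ on $[0,B)$ and $b>0$ on $(0,B)$. Moreover,

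$$
2(\psi-P\psi)=v-\nu(v),\qquad \nu(v)>0,\qquad\kappa>0 .\tag{11}
$$

*Proof:* See Appendix A. ∎

### B. The Workload Process

Put $L=U(B)+1$ and define the workload $Z_n=X_n-U(Y_n)+L$. Then $X_n+1\le Z_n\le X_n+L$. By (1) and (4), under any policy,

$$
Z_{n+1}=Z_n+\xi_n+\ell_n,\qquad \ell_n=d_n+\iota_n\ge0,\tag{12}
$$

where

- $\xi_n=A_n-m(h_{n+1},E_{n+1})+U(Y_n)$ is the increment without losses;
- $d_n=d(Y_{n+1};h_{n+1},E_{n+1})$ is the loss from departing from $\Omega^\circ$;
- $\iota_n=(R(h_{n+1},p_{n+1})-Q_{n+1})^+$ is the unused service.

Let $\mathcal F_n$ be the history up to and including the choice of $p_n$, and let $\mathbb E_n$ denote expectation given $\mathcal F_n$. Then

$$
\mathbb E_n\xi_n=-\epsilon,\qquad \mathbb E_n\xi_n^2=\epsilon^2+\operatorname{Var}A+v(Y_n).\tag{13}
$$

The variables $\Theta_n=1+A_n+2m(h_{n+1},B)$ are i.i.d., have a finite fourth moment, and are independent of the energy arrivals. They satisfy

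$$
|\xi_n|+\ell_n\le\Theta_n,\qquad |X_{n+1}-X_n|\le\Theta_n,\qquad \iota_n\le\Theta_n\mathbf 1\{Z_n\le L\Theta_n\}.\tag{14}
$$

## V. Delay-Optimal Power Control at Large Backlog

### A. General Solution

Let $\bar p^*(q,e)$ and $\bar p^\circ(e)$ be the averages of $p^*$ and $p^\circ$ over the channel. For $0<e\le B$, define

$$
w(e)=\int_0^eF_s(\pi(y),e-y)\,a(y)\,\mathrm dy,\qquad
\lambda_c(e)=\frac1{w(e)}\int_0^eF_s(\pi(y),e-y)\,b(y)\,\mathrm dy .\tag{15}
$$

Both are strictly positive by Lemma 2. We call $\lambda_c(e)$ the *critical arrival rate*.

**Theorem 2 (Water Level at Large Backlog).** Under Assumptions 1–3, fix a data law with $\lambda<C$ and any priority function. As $x\to\infty$, uniformly in $y\in[0,B)$,

$$
\pi^*(x,y)=\pi(y)+\frac{\lambda a(y)-b(y)}{x}+o(1/x).\tag{16}
$$

As $q\to\infty$, uniformly in $e\in(0,B]$,

$$
\bar p^*(q,e)=\bar p^\circ(e)+\frac{w(e)\,(\lambda_c(e)-\lambda)}{q}+o(1/q).\tag{17}
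$$

*Proof:* See Appendix C. ∎

Only the mean of the data arrivals appears in these corrections. The next statement is immediate from (17).

**Corollary 1 (More Backlog, Less Power).** Fix $e\in(0,B]$, $s>1$ and $\lambda<C$. If $\lambda<\lambda_c(e)$, then $\bar p^*(sq,e)<\bar p^*(q,e)$ for all sufficiently large $q$. If $\lambda>\lambda_c(e)$, the inequality is reversed. In particular, for every battery size and every harvest law satisfying Assumption 3, $\Omega^*$ fails to be nondecreasing in the backlog at all sufficiently small $\lambda$.

**Remark 1 (Interpretation).** Write $b-\lambda a=\epsilon a+g$. The term $\epsilon a$ reflects impatience. The queue needs about $x/\epsilon$ slots to drain, so future service is in effect discounted at rate $\epsilon/x$. A larger backlog makes the transmitter more patient, and it spends less. The term $g$ reflects risk. By (11), it measures how stored energy changes the variance of future service. When $g<0$, it produces precautionary saving in the sense of [16], which weakens as the backlog grows.

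### B. Bernoulli Recharge

**Corollary 2 (Critical Rate under Bernoulli Recharge).** Suppose that $\alpha\in\{0,B\}$.

1. We have $\lambda_c(e)\to0$ as $e\downarrow0$. Hence, if $\lambda<\min\{C,\lambda_c(B)\}$, the first case of Corollary 1 holds at a full battery and the second at a nearly empty one.
2. For fixed $B$ and $e$, as $\theta\uparrow1$,

$$
\lambda_c(e)\to\frac{\mathbb E\log^2(1+he)}{2\,\mathbb E\log(1+he)},\qquad C\to\mathbb E\log(1+hB).\tag{18}
$$

*Proof:* See Appendix D. ∎

The limit of $\lambda_c(B)/C$ in (18) exceeds $1/2$ for every $B$, and it tends to $1$ as $B\to0$. So the decrease in power can occur over almost the whole stable range of loads.

## VI. The Value of the Data Queue State Information

Let $\Omega(q_0)$ be the policy that uses $p^\circ(h,E)$ when $Q\ge q_0$, and otherwise uses the smallest element of

$$
\arg\max_{0\le p\le E}\Big\{\log(1+hp)+U(E-p)-\frac{\psi(E-p)}{1+Q}\Big\}.\tag{19}
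$$

**Theorem 3 (Minimum Mean Backlog).** Under Assumptions 1–3, there is a constant $K$, depending only on $B$, the law of $\alpha$ and $M$, such that for all $\lambda<C$ and all $0\le q_0\le\infty$,

$$
\Big|\,\overline Q^*(q_0)-\frac{\sigma^2}{2\epsilon}+\frac{\kappa}{\sigma^2}\log\big(1+\min\{q_0,1/\epsilon\}\big)\Big|\le K .\tag{20}
$$

The policy $\Omega(q_0)$ belongs to $\Pi(q_0)$, and (20) also holds with $\overline Q(\Omega(q_0))$ in place of $\overline Q^*(q_0)$.

*Proof:* See Appendix E. ∎

**Corollary 3 (Value of the DQSI).** In the setting of Theorem 3,

$$
\overline Q^*(0)-\overline Q^*(\infty)=\frac{\kappa}{\sigma^2}\log\frac1\epsilon+O(1).
$$

The policy $\Omega(\infty)$ does not depend on the data law, and its mean backlog is within $2K$ of the minimum at every stable load.

**Remark 2 (Design Insights).** Switching off at an empty queue, or reacting to the backlog over any fixed range, gains only $O(1)$. The logarithmic gain is collected evenly over the backlog scales between $1$ and $1/\epsilon$. Some restriction on memory, such as the one in Definition 2, is necessary: if the data arrivals are deterministic, a controller with memory can reconstruct the backlog.

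## VII. Summary

For a Rayleigh fading link with a fixed battery and i.i.d. arrivals satisfying Assumptions 2 and 3, we have found the first correction to the delay-optimal water level at large backlog. Its effect on the mean power changes sign at a positive critical arrival rate. We have also found the minimum mean backlog within an additive constant, which shows that the DQSI is worth a logarithmic term. The results do not cover correlated harvests or harvests that can never fill the battery in one slot, and the constants are not claimed to be uniform in $B$.

## Appendix A: Proof of Lemmas 1 and 2

Throughout the appendices, $K$ and $c$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the supremum norm.

### A. The Backlogged System

Regard the right side of (3) as an operator acting on $U$. It contracts the oscillation seminorm by $1-\theta$, because on $\{\alpha\ge B\}$ the integrand does not involve $y$.

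The operator preserves the concave nondecreasing functions with Lipschitz constant $L_0=(1-\theta)/\theta$. Indeed, $m(h,\cdot)$ then has Lipschitz constant $\max\{h,L_0\}$, and $(1-\theta)(1+L_0)=L_0$. This gives existence, uniqueness, concavity and the upper bound on $\pi$.

The objective in (3) is strictly concave. Hence its maximizer is unique and continuous, and for $y<e$,

$$
y^\circ(h,e)>y\iff\pi(y)>R'(h,e-y).\tag{A1}
$$

It follows that $y^\circ$ and $p^\circ$ are both nondecreasing in $e$, so both are 1-Lipschitz. It also follows that

$$m(h,e)=\int_0^e\max\{\pi(y),R'(h,e-y)\}\,\mathrm dy.$$

Differentiating from the right and using (A1) gives

$$
m'(h,e)=R'(h,p^\circ)+(\pi(e)-h)^+=\min_{0\le y\le e}\max\{\pi(y),R'(h,e-y)\},\tag{A2}
$$

where the minimum is attained at $y^\circ$. By (3),

$$
\pi(y)=\mathbb E[m'(h,y+\alpha);\,y+\alpha<B]\ge\Pr[\alpha=0]\,\mathbb ER'(h,B)=:\pi_0 .\tag{A3}
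$$

If $h\ge\pi_0/2$, the objective is uniformly strongly concave, since $\partial_p^2R=-(R')^2$. If $h<\pi_0/2$, it increases at rate at least $\pi_0/2$ up to $y^\circ=e$. Both cases give (4), which proves Lemma 1.

### B. The Sensitivity Functions

For Lipschitz $\varphi$, (A1) gives

$$
\mathbb E\varphi(y^\circ(h,e))=\varphi(0)+\int_0^e\varphi'(y)F(\pi(y),e-y)\,\mathrm dy .\tag{A4}
$$

The derivative of (A4) in $e$ is $\mathcal S\varphi'$, and therefore $(P\varphi)'=\mathcal K\varphi'$ almost everywhere. Taking $\varphi(y)=y$ shows that $\mathcal S1\le1$. Hence $\|\mathcal K\|\le1-\theta$.

The functions $\pi$ and $\beta$ are right-continuous and of bounded variation. For $\beta$, this holds because the integrand is a Lipschitz function times a monotone one, with variation at most $K(1+h)^2$. By (8), $\mathcal K$ preserves right-continuity, and

$$
\operatorname{TV}(\mathcal K\phi)\le(1-\theta)\operatorname{TV}(\phi)+K\|\phi\| .
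$$

So the series in (9) converge uniformly and in variation. Also $a\ge\pi>0$, and $b\ge\beta>0$ on $(0,B)$ because $\Pr[\alpha=0]>0$.

Differentiating $v=\mathbb E\Delta^2-C^2$ gives $v'=2(\beta-C\pi)=2(g-\mathcal Kg)$. This proves the identity in (11), with the constant found by integrating against $\nu$. Conditioning on $\alpha$ gives $v\ge\theta\operatorname{Var}m(h,B)>0$.

### C. Positivity of $\kappa$

We first show that $\pi>s:=\pi(B-)$ on $[0,B)$. Otherwise, let $[y_0,B)$ be the maximal interval on which $\pi=s$. Equation (3) writes $U+C$ as an average of concave functions and gives positive weight to $\alpha=0$. Hence $m(h,\cdot)$ is affine on $(y_0,B)$ for almost every $h$.

Take $h>s$ with $p_s:=1/s-1/h<B-y_0$. By (A2), $m'>s$ on $(y_0,y_0+p_s)$ and $m'\le s$ on $(y_0+p_s,B)$. This is a contradiction.

By (A2), $m'(h,B-)$ is nondecreasing in $h$ and equals $s$ for $h<s$. For large $h$ we have $y^\circ(h,B)<B$, so $m'(h,B-)\ge\pi(y^\circ(h,B))>s$. The function $m(h,B)$ is also nondecreasing and nonconstant in $h$. Therefore

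$$
\lim_{y\uparrow B}\big(\beta(y)-C\pi(y)\big)=\Pr[\alpha=0]\operatorname{Cov}\big(m(h,B),m'(h,B-)\big)>0 .
$$

Since $\beta-C\pi=g-\mathcal Kg$, the function $g$ is not identically zero.

The support of the stationary battery level under $\Omega^\circ$ contains $B$. Since $\Pr[\alpha=0]>0$, it is closed under every map $e\mapsto y^\circ(h,e)$. By (A1) and continuity, $y^\circ(h,e)$ covers $((e-1/\pi(0))^+,e]$ as $h$ varies. The support is therefore $[0,B]$.

If $\kappa=0$, the continuous function $k$ vanishes on $[0,B]$. Since $F_s(\pi(y),e-y)>0$ for $e-y<1/\pi(0)$, this forces $g=0$, a contradiction. ∎

## Appendix B: Proof of Theorem 1

In Appendices B and C the data law is fixed, and constants may depend on it. We use two published results.

- **Moment bound** [17, Thm. 1]. Suppose that a nonnegative adapted sequence has a bounded initial value, conditional drift at most $-c$ above some level, and uniformly bounded conditional fourth moments of its increments. Then its second moments are uniformly bounded.
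- **Choquet–Deny theorem** [19, Sec. XI.9]. If $\Gamma$ is non-arithmetic, every bounded continuous solution of $\varphi(t)=\mathbb E\varphi(t+\Gamma)$ is constant.

### A. Existence

Let $W_\delta$ be the optimal cost with running cost $X_n$ and discount factor $\delta<1$. Value iteration converges locally uniformly. It preserves continuity, convexity and both monotonicities, because $R(h,\cdot)$ and $(y+\alpha)\wedge B$ are concave. Put $\widetilde W_\delta=W_\delta-W_\delta(0,B)\ge0$.

Under $\Omega^\circ$, (12)–(14) give

$$\mathbb E_nZ_{n+1}^2\le Z_n^2-\epsilon Z_n+K\mathbf 1\{Z_n\le K\}.$$

From a bounded backlog, the event $\{X_{n+1}=0,\ \alpha_{n+1}\ge B\}$ has probability bounded below, because a recharge followed by a large gain empties the queue. Summing the drift inequality up to the first such event [18, Thm. 14.2.2] bounds the expected cost until then by $K(1+x^2)$. After that event, the system has the same future as one started from $(0,B)$.

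Hence $\widetilde W_\delta\le K(1+x^2)$. The discounted equation at $(0,B)$ then shows that $(1-\delta)W_\delta(0,B)$ is bounded. By convexity, $\partial_x^+\widetilde W_\delta\le K(1+x)$.

Let $\Xi_t(x)$ be the largest increase of $\widetilde W_\delta$ caused by removing at most $t$ units of residual energy, over backlogs at most $x$. A recharge erases the deficit. Otherwise it can be taken out of the next power and the next residual energy, and lowering the power by $t$ loses at most $ht$ nats. Thus

$$
\Xi_t(x)\le Kt(1+x)+(1-\theta)\,\mathbb E\,\Xi_t(x+A).
$$

Iteration gives $\Xi_t(x)\le Kt(1+x)$. By Arzelà–Ascoli and dominated convergence, a subsequence of $\widetilde W_\delta$ converges to a priority function as $\delta\uparrow1$.

The same estimates apply to any priority function, and give

$$
\partial_x^+W\le K(1+x),\qquad-\partial_y^+W\le K(1+x),\qquad-\partial_e^+V\le K(1+h)(1+q).\tag{B1}
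$$

Summing (5) shows that $\overline Q\ge\rho+\lambda$ for every admissible policy, and that $\overline Q(\Omega^*)\le\rho+\lambda$. The admissibility of $\Omega^*$ follows from (12), the moment bound and the first part of the next lemma.

### B. The Priority Function at Large Backlog

**Lemma 3.** Start $\Omega^*$ from $(X_0,Y_0)=(x,y)$. As $x\to\infty$, uniformly in $y$, we have $\mathbb E\ell_0\to0$ and $\partial_x^\pm W(x,y)\sim x/\epsilon$. Moreover, uniformly in $y,y'$ and $x'\ge x/2$, and for any choice of one-sided derivatives,

$$
\frac{\partial_x^\pm W(x',y')}{\partial_x^\pm W(x,y)}=1+\frac{x'-U(y')-x+U(y)}{x}+o(1/x)\,(1+|x'-x|).\tag{B2}
$$

*Proof:* Let $f=W(\cdot,B)$, with right derivative $f'$ and left derivative $f'_-$. Put $T=\min\{n\ge0:\alpha_n\ge B\}$ and $\Sigma=\sum_{n<T}\Theta_n$. Then $\mathbb E\Sigma^4<\infty$, and $|X_n-x|\le\Sigma$ for $n\le T$. Since $\mathbb EV(h,x+A,B)=f(x)+\rho-x$, iterating (5) gives

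$$
W(x,y)=\min_\Omega\mathbb E\Big[\sum_{n<T}(X_n-\rho)+f(X_T)\Big],\tag{B3}
$$

and $\Omega^*$ attains the minimum. At $y=B$, the bound $f(X_T)\ge f(x)-f'(x)\Sigma$ shows that $f'(x)\ge cx-K$.

*Step 1, Bounded curvature.* Let

$$D(x,y)=W(x+1,y)+W((x-1)^+,y)-2W(x,y).$$

By (B1), $D\le K(1+x)$. For $x\ge1$, use at $x\pm1$ the power that is optimal at $x$. This gives $D(x,y)\le\mathbb ED(X_1,Y_1)$ under $\Omega^*$.

Let $\tau$ be the first time that $X_n\le\max\{1,2\rho\}$. Then $D(x,y)\le K+K\mathbb E[X_N;\tau>N]$ for every $N$. Summing (5) gives $\sum_N\mathbb E[X_N;\tau>N]\le2W(x,y)<\infty$. Hence $D\le K$, and by convexity,

$$
|f'(x')-f'(x)|\le K(1+|x'-x|).\tag{B4}
$$

*Step 2, Convergence of the policy.* By (B4), the cost in (B3) of any policy is

$$
(x-\rho)\mathbb ET+f(x)+f'(x)\,\mathbb E(X_T-x)+O(1),
$$

uniformly over policies. Sum (12) over $n<T$, apply (13) up to the stopping time $T+1$, and use $\mathbb E\xi_T=\mathbb EU(Y_T)-U(B)-\epsilon$. This yields

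$$
\mathbb E(X_T-x)=U(B)-U(y)-\epsilon\,\mathbb ET+\mathbb E\sum_{n<T}\ell_n .
$$

Under $\Omega^\circ$ the last term is at most $\mathbb E[\Sigma;\Sigma\ge x]\to0$. Since $f'(x)\to\infty$, the last term also tends to zero under $\Omega^*$, uniformly in $y$.

In particular, $\mathbb E[\ell_0;\alpha_0<B]\to0$. The case $y=B$ covers the slots with a recharge, so $\mathbb E\ell_0\to0$.

Let $\Gamma(y)$ be arrivals minus offered service up to time $T$ under $\Omega^\circ$, started from $y$. Its mean is $U(B)-U(y)-\epsilon\,\mathbb ET$. By (4) and the Lipschitz property of $y^\circ$, under $\Omega^*$ we have $X_T-x-\Gamma(y)\to0$ in probability, uniformly in $y$.

*Step 3, A renewal equation for $f'$.* In (B3), use from $x\pm t$ the powers that are optimal from $x$. Starting at $x+t$ raises each backlog by at most $t$. Starting at $x-t$ raises none of them, and lowers each by exactly $t$ on $\{\Sigma<x-t\}$. Letting $t\downarrow0$ and using (B1), we obtain

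$$
\mathbb E[T+f'_-(X_T)]-o(1)\le\partial_x^-W(x,y)\le\partial_x^+W(x,y)\le\mathbb E[T+f'(X_T)].\tag{B5}
$$

Take any sequence $x_j\to\infty$. By (B4) and Helly's theorem, a subsequence of $f'(x_j+t)-f'(x_j)$ converges to a nondecreasing function $\phi(t)$ at its continuity points. For almost every $t$, the point $t+\Gamma(B)$ is almost surely a continuity point. So (B4), (B5) and Step 2 give

$$
\phi(t)=\mathbb ET+\mathbb E\phi(t+\Gamma(B))\quad\text{for almost every }t.
$$

On $\{T=1\}$, $\Gamma(B)=A_0-R(h_1,p^\circ(h_1,B))$. The subtracted term is continuous and unbounded in $h_1$, so the support of $\Gamma(B)$ contains an interval.

Apply the Choquet–Deny theorem to mollifications of the bounded functions $\phi(\cdot+s)-\phi$. Each is constant, so $\phi$ is affine. Its slope is $1/\epsilon$, because $\mathbb E\Gamma(B)=-\epsilon\,\mathbb ET$. Therefore $f'(x+t)-f'(x)\to t/\epsilon$, locally uniformly in $t$.

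Summing over unit intervals gives $f'(x)\sim x/\epsilon$ and, for $x'\ge x/2$,

$$
f'(x')-f'(x)=(x'-x)/\epsilon+o(1)(1+|x'-x|).
$$

Finally, (B5) and Step 2 give

$$\partial_x^\pm W(x,y)=f'(x)+(U(B)-U(y))/\epsilon+o(1),$$

uniformly in $y$. The last two estimates imply (B2). ∎

## Appendix C: Proof of Theorem 2

Write $\zeta^\pm=\partial_x^\pm W$ and $\mu=-\partial_y^+W$, so that $\pi^*=\mu/\zeta^+$. By (B1) and Lemma 3, $\pi^*$ is bounded for large $x$.

### A. The Optimal Decision in One Slot

Let $q$ be large and $h\le\sqrt q$. Every feasible power leaves a backlog in $[q-B\sqrt q,q]$. On this range $\zeta^+\le(1+\eta)\zeta^-$ with $\eta=o(1/q)$, by (B2).

The function $\Phi(p)=W(q-R(h,p),e-p)$ is strictly convex. The directional derivative of $W$ is sublinear in the direction. Hence, for $0<p\le e$,

$$
\mu-\zeta^+R'\le\Phi'_-(p)\le\mu-\zeta^-R',
$$

with the terms evaluated at the corresponding residual state. Suppose that

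$$\phi_-(y)\le\pi^*(x',y)\quad\text{and}\quad(1+\eta)\pi^*(x',y)\le\phi_+(y)$$

for all $y$ and all reachable backlogs $x'$. Then

$$
\mathbf 1\{R'(h,p)>\phi_+(e-p)\}\le\mathbf 1\{p^*\ge p\}\le\mathbf 1\{R'(h,p)\ge\phi_-(e-p)\}.\tag{C1}
$$

For $e<B$, let $u=-\partial_e^+V(h,q,e)$, and let $(x^*,y^*)$ be the optimal residual state. We claim that

$$
\frac{u}{\zeta^+(x^*,y^*)}=\tilde u+O(\eta h),\qquad\tilde u:=R'(h,p^*)+(\pi^*(q,e)-h)^+ .\tag{C2}
$$

*Case 1, $p^*>0$.* Add energy to the power, or remove energy from it. Together with the convexity of $V$ in $e$, this gives $\zeta^-R'\le u\le\zeta^+R'$ at the optimum. Sublinearity also gives $0\ge\Phi'_+(0)\ge\mu(q,e)-\zeta^+(q,e)h$. Thus $\pi^*(q,e)\le h$, and (C2) holds.

*Case 2, $p^*=0$.* Extra energy can be spent or stored, so $u\ge\max\{\zeta^-h,\mu\}$ at $(q,e)$. At battery level $e+t$, the optimal power $p_t$ tends to zero as $t\downarrow0$. Compare it with the power $(p_t-t)^+$ at level $e$, and use the upper semicontinuity of $\zeta^+$. This gives $u\le\max\{\zeta^+h,\mu\}$, and (C2) follows.

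Let $H(s,p)=\mathbb E\max\{s,R'(h,p)\}$. Then $H_s=F$ and $H_p=-\mathbb E[(R')^2;R'>s]$. Define

$$
\mathcal M\phi(e)=H(\phi(e),0)+\int_0^eH_p(\phi(y),e-y)\,\mathrm dy .
$$

Since $\partial_pR'=-(R')^2$, we can write

$$
\tilde u=\max\{h,\pi^*(q,e)\}-\int_0^eR'(h,p)^2\,\mathbf 1\{p^*\ge p\}\,\mathrm dp .
$$

By (C1), the average of $\tilde u$ over $h$ lies between $\mathcal M\phi_-(e)$ and $\mathcal M\phi_+(e)$, up to an exponentially small error from discarding large $h$. The same computation with (A1) and (A2) gives $\mathcal M\pi=\mathbb Em'$. Taylor's theorem gives, for small $\|\phi\|$,

$$
\mathcal M(\pi+\phi)=\mathcal M\pi+\mathcal S\phi+O(\|\phi\|^2).\tag{C3}
$$

### B. The Recursion for the Price

Differentiating (5) from the right in $y$ gives

$$\mu(x,y)=\mathbb E[u(h,x+A,y+\alpha);\,y+\alpha<B].$$

Divide by $\zeta^+(x,y)$, and restrict the expectation to

$$\mathcal G=\{y+\alpha<B,\ A\le\sqrt x,\ h\le\sqrt x\}.$$

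By (B1) and $\mathbb EA^4<\infty$, the restriction costs $O(x^{-2})$. Now (B2), (C2) and (12) give, uniformly in $y$,

$$
\pi^*(x,y)=\mathbb E[\tilde u;\mathcal G]+\frac1x\,\mathbb E[(\xi_0+\ell_0)\tilde u;\mathcal G]+o(1/x).\tag{C4}
$$

*Zeroth order.* By Lemma 3 and (4), $R'(h,p^*)-R'(h,p^\circ)\to0$ in mean. Compare (C2) and (C4) with (A2) and (A3). We obtain

$$
\limsup_{x\to\infty}\|\pi^*(x,\cdot)-\pi\|\le(1-\theta)\limsup_{x\to\infty}\|\pi^*(x,\cdot)-\pi\| .
$$

Both sides are finite, so they are zero.

Hence $\tilde u-m'\to0$ in probability on $\mathcal G$. The second integrand in (C4) is dominated by $K\Theta_0(1+h)$, so its expectation converges, uniformly in $y$, to

$$
\mathbb E[(A-\Delta(y))\,m'(h,y+\alpha);\,y+\alpha<B]=\lambda\pi(y)-\beta(y).
$$

*First order.* The function $\gamma=\lambda a-b$ solves $\gamma=\mathcal K\gamma+\lambda\pi-\beta$. Put

$$
r(x)=\|x(\pi^*(x,\cdot)-\pi)-\gamma\|,\qquad\bar r(x)=\sup\{r(x'):|x'-x|\le(1+B)\sqrt x\}.
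$$

The zeroth order gives $\bar r(x)=o(x)$. On $\mathcal G$ we may take

$$\phi_\pm=\pi+\frac{\gamma\pm t}{x},\qquad t=(1+o(1))\bar r(x)+o(1).$$

The quadratic term in (C3) is then $o(1)(1+t)/x$. Substituting in (C4) and using $\|\mathcal K\|\le1-\theta$ gives, for large $x$,

$$
r(x)\le(1-\theta/2)\,\bar r(x)+o(1).
$$

Iterate this inequality $\lfloor x^{1/3}\rfloor$ times. All arguments stay in $[x/2,2x]$, where $r\le Kx$. Hence $r(x)\to0$, which is (16).

Finally, $\bar p^*(q,e)=\int_0^e\Pr[p^*\ge p]\,\mathrm dp$. By (16) and (C1),

$$
\bar p^*(q,e)=\int_0^e\big[1-F(\pi(y)+\gamma(y)/q,\,e-y)\big]\,\mathrm dy+o(1/q).
$$

Expanding $F$ and using (A4) proves (17). ∎

## Appendix D: Proof of Corollary 2

If $y=0$ and $\alpha=0$, then $\Delta(0)=0$. So $\beta(0)=0$, and

$$b(0)=\beta(0)+(1-\theta)F(\pi(0),0)\,b(0)$$

gives $b(0)=0$. Since $b$ is right-continuous and $a\ge\pi_0$, part 1 follows from (15).

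As $\theta\uparrow1$, both $\|\pi\|$ and $\|\mathcal K\|$ tend to zero. By (3) and (A2), $m\to R$ and $m'\to R'$ uniformly. Consequently, uniformly in $y$,

$$
\frac{a(y)}{1-\theta}\to\mathbb ER'(h,y),\qquad\frac{b(y)}{1-\theta}\to\mathbb E[R(h,y)R'(h,y)],\qquad F_s(\pi(y),e-y)\to1 .
$$

Integrating over $[0,e]$ gives the first limit in (18). The second follows from $C=\mathbb Em(h,B)-U(B)$. ∎

## Appendix E: Proof of Theorem 3

In this appendix all constants depend only on $B$, the law of $\alpha$ and $M$. Note that $c\le\sigma^2\le K$ and $\epsilon\le C$.

### A. The Gain Available in One Slot

For $z\ge1$, define

$$
J(z;h,e)=\max_{0\le y\le e}\{-z\,d(y;h,e)-\psi(y)+\psi(y^\circ(h,e))\}.
$$

**Lemma 4.** We have $0\le J\le K$, and every maximizer satisfies $d\le K/z^2$. Moreover,

$$
|J(z)-J(z')|\le\frac{K|z-z'|}{\min\{z,z'\}^2},\qquad\mathbb EJ(z;h,e)=\frac{k(e)}{2z}+O(z^{-2}).\tag{E1}
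$$

*Proof:* At a maximizer, (4) gives $zd\le K\sqrt d$. This proves the bound on $d$. Evaluating each maximum at the other maximizer gives the first estimate in (E1).

For the second estimate, put $\eta=1/z$. Since $J$ is bounded, we may assume that $\eta\|g\|\le\pi_0/2$. Then

$$
\max_{y\le e}\{R(h,e-y)+U(y)-\eta\psi(y)\}\le\int_0^e\max\{\pi(y)-\eta g(y),R'(h,e-y)\}\,\mathrm dy .\tag{E2}
$$

The mean of the right side is $\int_0^eH(\pi(y)-\eta g(y),e-y)\,\mathrm dy$. By Taylor's theorem and (A4), this equals

$$
\mathbb Em(h,e)-\eta\,\mathbb E\psi(y^\circ)+\tfrac12\eta^2k(e)+O(\eta^3).
$$

It remains to show that the mean gap in (E2) is $O(\eta^3)$. The function $D_0(y)=\pi(y)-R'(h,e-y)$ is decreasing, so $I=\{y<e:|D_0(y)|\le\eta\|g\|\}$ is an interval. On $I$ we have $R'\ge\pi_0/2$, so $D_0$ decreases at rate at least $\pi_0^2/4$. Hence $|I|\le K\eta$.

Let $g_1$ be a value of $g$ on $I$, or zero if $I$ is empty. On the left of (E2), choose the point at which $D_0-\eta g_1$ changes sign, or the appropriate endpoint. Outside $I$ this choice selects the larger term of the integrand. The gap is therefore at most $\eta\,|I|\cdot|\mathrm dg|(I)$.

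For each $y$, we have $\Pr[y\in I]\le K\eta$, because $F_s$ is bounded on compact sets. Thus $\mathbb E|\mathrm dg|(I)\le K\eta\operatorname{TV}(g)$, as required. ∎

### B. Time Averages under an Admissible Policy

Fix an admissible policy. Let $\langle\cdot\rangle$ denote the limit of Cesàro averages of expectations, taken along a free ultrafilter on a subsequence that attains (2). Then $\overline Q=\langle Z\rangle+O(1)$. The increments of any function of $(Z_n,Y_n)$ with at most quadratic growth have average zero. In particular, $\langle\ell\rangle=\epsilon$.

*Step 1, Occupancy.* For $z\ge1$, take a convex $f$ with $f'(-\infty)=0$ and $f''=\mathbf 1_{[-2z,2z]}/(4z)$. Then $0\le f'\le1$, and

$$
f(Z_{n+1})\ge f(Z_n+\xi_n)\ge f(Z_n)+f'(Z_n)\xi_n+\mathbf 1\{Z_n\le z\}\frac{\min\{\xi_n^2,1\}}{8z}.
$$

By considering a recharge, we get

$$\mathbb E_n\min\{\xi_n^2,1\}\ge\theta\inf_t\mathbb E\min\{(m(h,B)-t)^2,1\}>0.$$

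Averaging, and then summing over dyadic $z$, gives

$$
\langle\mathbf 1\{Z\le z\}\rangle\le K_0\epsilon z,\qquad\Big\langle\frac{\log(2Z)}{Z^2}\Big\rangle\le K\epsilon,\qquad\Big\langle\log^+\frac1{\epsilon Z}\Big\rangle\le K .\tag{E3}
$$

*Step 2, Averaging over the battery.* For $q_1\in[1,\infty]$, let $\omega(z)=(1/z-1/q_1)^+$. For $z,z+t\ge1$,

$$|\omega(z+t)-\omega(z)|\le|t|(1+|t|)/z^2.$$

Let $\varphi$ be $v$ or $\bar k$, both of which are Lipschitz. Since $\|\mathcal K\|\le1-\theta$, the function $\chi=\sum_jP^j(\varphi-\nu(\varphi))$ is bounded and Lipschitz. Write $Y^\circ_{n+1}=y^\circ(h_{n+1},E_{n+1})$. Then

$$
\langle(\varphi(Y)-\nu(\varphi))\,\omega(Z)\rangle=\langle\chi(Y_{n+1})\omega(Z_{n+1})-\chi(Y^\circ_{n+1})\omega(Z_n)\rangle .
$$

By (4), the integrand on the right is at most $K(\Theta_n^2/Z_n^2+d_n)$ in absolute value. Hence

$$
\langle\varphi(Y)\omega(Z)\rangle=\nu(\varphi)\langle\omega(Z)\rangle+O(\epsilon).\tag{E4}
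$$

*Step 3, A logarithmic test function.* Let $\Lambda(z)=\int_1^z\omega$. Then $\Lambda\ge0$ and $0\le\log\min\{z,q_1\}-\Lambda(z)\le1$. The increment of an antiderivative of $\Lambda$ along (12) is

$$
\Lambda(Z_n)(\xi_n+\ell_n)+\tfrac12\omega(Z_n)\xi_n^2+O(\ell_n+\Theta_n^4/Z_n^2).
$$

Here we used $2\ell_n\Theta_n/Z_n\le\ell_n+\Theta_n^3/Z_n^2$ for the cross term. By (13), (E3) and (E4),

$$
\tfrac12\sigma^2\langle\omega(Z)\rangle=\epsilon\langle\Lambda(Z)\rangle-\langle\ell_n\Lambda(Z_n)\rangle+O(\epsilon).\tag{E5}
$$

*Step 4, The quadratic test function.* Average the increments of $Z_n^2+2\psi(Y_n)$, and use (11) and (13). This gives the exact identity

$$
2\epsilon\langle Z\rangle=\sigma^2+\epsilon^2+\langle G\rangle,\tag{E6}
$$

where

$$
G_n=\ell_n(2Z_n+2\xi_n+\ell_n)+2\psi(Y_{n+1})-2\psi(Y_{n+1}^\circ).
$$

### C. Lower Bound for All Policies

If $\Theta_n\le Z_n/2$, then by Lemma 4,

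$$G_n\ge-2J(Z_n+\xi_n)\ge-2J(Z_n)-K\Theta_n/Z_n^2,$$

with $J$ evaluated at $(h_{n+1},E_{n+1})$. Otherwise, $|G_n|\le K\Theta_n^2\le K\Theta_n^4/Z_n^2$. Therefore

$$
\mathbb E[G_n\mid\mathcal F_n,\alpha_n]\ge-k(E_{n+1})/Z_n-K/Z_n^2 .\tag{E7}
$$

Take $q_1=\infty$. By (E3) and (E4), $\langle G\rangle\ge-\kappa\langle1/Z\rangle-K\epsilon$. By (E5) and Jensen's inequality,

$$\langle1/Z\rangle\le(2\epsilon/\sigma^2)\log\langle Z\rangle+K\epsilon.$$

So (E6) yields

$$
\langle Z\rangle\ge\frac{\sigma^2}{2\epsilon}-\frac\kappa{\sigma^2}\log\langle Z\rangle-K .
$$

Either $\langle Z\rangle>\sigma^2/(2\epsilon)$, or $\log\langle Z\rangle\le\log(1/\epsilon)+K$. In both cases the lower bound in (20) holds for $q_0=\infty$.

### D. Lower Bound for a Finite Observation Range

Put $q_1=1+q_0$ and $z_1=2(q_0+L)$. If $K_0\epsilon z_1>1/2$, then $1/\epsilon\le K(1+q_0)$, and part C already gives the claim. Otherwise, (E3) implies

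$$
\langle Z\,\mathbf 1\{Z>z_1\}\rangle\ge1/(4K_0\epsilon).\tag{E8}
$$

Split the steps into cycles, one beginning at each $j$ with $\alpha_j\ge B$. Call a cycle *high* if $Z_j>z_1$, and *low* otherwise. The incomplete cycles at the two ends of a time horizon have bounded expected contribution to $\sum G_n$, so they do not affect averages.

*Low cycles.* Whether step $n$ lies in a low cycle is determined by $(\mathcal F_n,\alpha_n)$. By (E3), such steps have frequency at most $K_0\epsilon z_1\le K\epsilon q_1$. Use (E7), the bound $1/z\le\omega(z)+1/q_1$, and (E4). The contribution of the low cycles to $\langle G\rangle$ is at least $-\kappa\langle\omega(Z)\rangle-K\epsilon$.

*High cycles.* Run the rule $\hat p$ of Definition 2 from a full battery on the inputs of the cycle, and let $\hat d_n$ be its losses. The number $\hat\mu=\mathbb E\sum\hat d_n$, with the sum over the cycle, does not depend on the past. By Cauchy–Schwarz, $\mathbb E\sum\sqrt{\hat d_n}\le\sqrt{\hat\mu/\theta}$.

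Let $\Sigma=\sum\Theta_n$ over the cycle, so that $\mathbb E\Sigma^4\le K$. If $\Sigma\le Z_j/2$, then throughout the cycle $Z_n+\xi_n\ge Z_j/2$ and $Q_{n+1}\ge Z_n-L\ge q_0$. The policy then follows $\hat p$, and (4) gives

$$
G_n\ge Z_j\hat d_n-K\sqrt{\hat d_n}.
$$

If $\Sigma>Z_j/2$, the sum over the cycle of either side is at most $K\Sigma^2\le K\Sigma^4/Z_j^2$ in absolute value. Hence a high cycle has conditional expected contribution at least $\hat\mu Z_j-K\sqrt{\hat\mu}-K/Z_j^2$.

By (E3) and (E8), the high cycles contribute to $\langle G\rangle$ at least

$$
\frac{\theta\hat\mu}{4K_0\epsilon}-K\sqrt{\hat\mu}-K\epsilon .
$$

Minimizing over $\hat\mu\ge0$ shows that this is at least $-K\epsilon$.

Thus $\langle G\rangle\ge-\kappa\langle\omega(Z)\rangle-K\epsilon$. By (E5), $\langle\omega(Z)\rangle\le(2\epsilon/\sigma^2)\log q_1+K\epsilon$. Since $q_0\le K/\epsilon$ in the present case, (E6) gives the lower bound in (20).

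### E. Performance of $\Omega(q_0)$

Put $q_1=1+q_0$ and $z=1+Q_{n+1}$. Then $z\ge Z_n/L$ and $|z-Z_n|\le K\Theta_n$, and $z$ is independent of $h_{n+1}$. The policy attains $J(z)$ if $z<q_1$, and chooses $Y_{n+1}^\circ$ otherwise.

By Lemma 4, $d_n\le K/Z_n^2$. With (14), this gives $\mathbb E_n\ell_n\le K/Z_n^2$. The moment bound of Appendix B shows that the policy is admissible, so it belongs to $\Pi(q_0)$. The same estimates give

$$
G_n\le-2J(z)\mathbf 1\{z<q_1\}+K\Theta_n^4/Z_n^2 .
$$

We also have $\mathbf 1\{z<q_1\}/z\ge\omega(z)\ge\omega(Z_n)-K\Theta_n/Z_n^2$. By (E1), (E3) and (E4),

$$
\langle G\rangle\le-\kappa\langle\omega(Z)\rangle+K\epsilon .
$$

Finally, (E3) gives $\langle\ell_n\Lambda(Z_n)\rangle\le K\epsilon$ and $\langle\Lambda(Z)\rangle\ge\log\min\{q_1,1/\epsilon\}-K$. Hence (E5) yields

$$
\langle\omega(Z)\rangle\ge\frac{2\epsilon}{\sigma^2}\log\big(1+\min\{q_0,1/\epsilon\}\big)-K\epsilon .
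$$

Substitution in (E6) proves the upper bound in (20). ∎
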